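# SHADOWS OF INTEGER HULLS IN FIXED DIMENSION, AND THE PROGRESS OF THE SIMPLIFIED PRIMAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

Consider an integer program with a fixed number $n$ of variables and $m$ inequalities that confine the variables to $[-U,U]$. We show that, for every $\varepsilon>0$, any linear image of its integer hull in $k$ dimensions has $O(m^{\lfloor n/2\rfloor}(\log U)^{k-1+\varepsilon})$ vertices. The exponent of $\log U$ does not depend on $n$, and it is best possible apart from $\varepsilon$. It follows that the simplified primal algorithm, run with one reference equation and any choice of source equations, changes its solution only $O(m^{\lfloor n/2\rfloor}(\log U)^{1+\varepsilon})$ times. Pivots that leave the solution unchanged are not counted.

---

THE ATTRACTION of the simplified primal algorithm of GLOVER [10] and YOUNG [19] is that it reaches the optimum through a sequence of better and better integer solutions. It is natural to ask how long this sequence can be. The convergence proofs use only the fact that each change of solution, or *transition*, gains at least one unit of the objective. The resulting bound is exponential in the number of digits of the data.

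Later work supplies a better bound, because every solution visited is a vertex of the integer hull. Following Shevchenko (*see* reference 20) and HAYES AND LARMAN [11], COOK, HARTMANN, KANNAN, AND McDIARMID [7] bounded the number of these vertices. For a tableau of fixed size, with $n$ variables bounded by $U$, it is $O((\log U)^{n-1})$. BÁRÁNY, HOWE, AND LOVÁSZ [2] showed that this order is attained, so counting all the vertices can give nothing more.

We show that the exponent $n-1$ can be replaced by $1+\varepsilon$ in every fixed dimension. Glover's reference equation confines the algorithm to the vertices of a two-dimensional image, or *shadow*, of the hull. Our main theorem says that the exponent of $\log U$ is governed, up to $\varepsilon$, by the dimension of the shadow, however many integer variables have been projected away. The same theorem bounds the number of breakpoints of an integer program with a parametric objective. It also gives short monotone paths on integer hulls, and an algorithm for maximizing a convex function of a few linear forms whose running time has degree independent of the size of the tableau.

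Shadows have been studied chiefly in linear programming, beginning with GASS AND SAATY [9]. There a two-dimensional shadow can have exponentially many vertices [17], and on the order of $m^{\lfloor n/2\rfloor}$ when $n$ is fixed [1]. For lattice polytopes, BLACK [3] obtains monotone paths from specially chosen shadows. Their length is polynomial in the dimension and in the magnitudes, rather than the logarithms, of the coordinates and facet coefficients. He has also shown that monotone distances can be exponential in the dimension [4]. We know of no earlier bound for arbitrary shadows of integer hulls that improves on the exponent $n-1$.

The proof borrows the reflection argument of reference 11 and LENSTRA's [15] idea of slicing a body in a direction of small width. KANNAN [13] and EISENBRAND AND SHMONIN [8] partition a space of right-hand sides so that such a direction stays fixed on each part. We partition a space of objectives. Done directly, this costs further powers of $\log U$ at each of $n$ levels of slicing. The work of this paper lies in paying that cost essentially once.

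## DESCRIPTION OF THE PROBLEM

For $t\in\mathbb R^n$ and row vectors $a_i$, write

$$x_i(t)=a_{i0}-a_it,\qquad (i=0,1,\dots,m)$$

$$P=\{t:\ x_i(t)\ge 0\ \text{ for } i=1,\dots,m\}.$$

Any sign restrictions on $t$ are counted among the $m$ rows. The integer programming problem is to maximize $x_0$ over $P\cap\mathbb Z^n$, and the *integer hull* is $P_I=\operatorname{conv}(P\cap\mathbb Z^n)$. A *$k$-shadow* is a set $G(P_I)$, where $G:\mathbb R^n\to\mathbb R^k$ is linear and $k\ge1$. Its vertices correspond to the linear pieces of the function $\lambda\mapsto\max\{\lambda Gt: t\in P\cap\mathbb Z^n\}$.

Logarithms are to base 2. The letter $C$ denotes a number, at least 1, that depends only on $n$ and may change from one occurrence to the next. Any further dependence is displayed.

**THEOREM 1.** *For every $n$ and every $\varepsilon>0$ there is a constant $C(n,\varepsilon)$ with the following property. If $P\subseteq[-U,U]^n$, $U\ge2$, is defined by $m$ linear inequalities, then every $k$-shadow of $P_I$ has at most*

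$$C(n,\varepsilon)\,m^{\lfloor n/2\rfloor}(\log U)^{k-1+\varepsilon}\tag{1}$$

*vertices. The inequalities and the map $G$ may have arbitrary real coefficients.*

For $2\le k\le n$ the exponent cannot be less than $k-1$. Reference 2 gives integer hulls in $\mathbb R^k$, defined by a bounded number of inequalities, with on the order of $(\log U)^{k-1}$ vertices, and one may adjoin $n-k$ variables fixed at zero. We do not determine the exact order of the factor represented by $(\log U)^\varepsilon$. Our constant grows very rapidly with $n$ and $1/\varepsilon$.

## THE SIMPLIFIED PRIMAL ALGORITHM (SPA)

We first explain what Theorem 1 says about the algorithm of reference 10. At each stage the SPA has an all-integer, primal feasible representation

$$X=A_0+\sum_{j=1}^n A_j(-\tau_j).$$

Here $X$ lists $x_0,x_1,\dots,x_m$ and one further affine function $x_r$ of $t$, whose row is the *reference equation*. The nonbasic variables $\tau_j$ are affine coordinates on $\mathbb R^n$. They vanish at the current solution and are nonnegative at every feasible integer point.

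The pivot column $s$ is the one for which $A_j/a_{rj}$ is lexicographically least among the columns with $a_{rj}>0$. The pivot row is a Gomory cut taken from a *source equation*. A pivot either leaves $A_0$ unchanged or is a transition, which increases $x_0$.

Glover places two conditions on the reference equation. They hold, for instance, if all $a_{rj}$, $j\ge1$, are initially 1. By Theorem 2 of reference 10 they are preserved by pivoting, and they imply at every pivot that

$$A_j-a_{rj}A_s/a_{rs}\ \text{ is lexicographically positive for all } j\ge1,\ j\ne s.\tag{2}$$

**LEMMA 1.** *Let $P$ be bounded, and let the SPA keep the same reference equation throughout. Then the solutions from which transitions are made map to distinct vertices of a single 2-shadow.*

*Proof.* There are finitely many transitions, and they start from distinct points. Number the rows in the order used for lexicographic comparison, and put $f=\sum_i\eta^ix_i$ and $f_j=\sum_i\eta^ia_{ij}$. By (2), one sufficiently small $\eta>0$ gives $f_j-a_{rj}f_s/a_{rs}>0$ for $j\ne s$ in every tableau from which a transition is made.

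In such a tableau take $\mu$ slightly larger than $-f_s/a_{rs}$. Then $f_j+\mu a_{rj}>0$ for all $j\ge1$, including $j=s$. The current solution is therefore the only feasible integer point that maximizes $f+\mu x_r$. The linear parts of $f$ and $x_r$ define the required shadow. ∎

Theorem 1 with $k=2$ now gives the following.

**THEOREM 2.** *Let $P\subseteq[-U,U]^n$, $U\ge2$, and let $\varepsilon>0$. With any fixed reference equation satisfying Glover's conditions, and any choice of source equations, the SPA makes at most $C(n,\varepsilon)\,m^{\lfloor n/2\rfloor}(\log U)^{1+\varepsilon}$ transitions.*

The bound does not depend on the size of the objective or of the reference equation. It cannot be extended to all pivots, since even in two variables on the order of $U$ rounding cuts may be needed to reach dual feasibility [5].

The next four sections prove Theorem 1.

## THE SPREAD OF A SET OF SOLUTIONS

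We may assume that $P$ contains an integer point, that $k\le n$, and that $\varepsilon\le1$. We make two further reductions.

*Reduction to a simplex.* Increase the constants $a_{i0}$ slightly and generically. The integer points do not change, and $P$ becomes a simple $n$-polytope. It has at most $Cm^{\lfloor n/2\rfloor}$ vertices by the upper bound theorem [16], and its barycentric subdivision has $n!$ simplices for each vertex. Every vertex of the shadow is a vertex of the shadow belonging to one of these simplices. (Triangulation is used similarly to count the vertices of $P_I$; *see* reference 20.)

It is therefore enough to prove the bound $C(n,\varepsilon)(\log U)^{k-1+\varepsilon}$ for a simplex $P$ whose integer points lie in $[-U,U]^n$. After another slight enlargement, its rows $x_1,\dots,x_{n+1}$ are positive at all its integer points.

*Reduction to generic objectives.* For each vertex of the shadow choose a vector $\lambda$ that exposes it. The sets of integer points of $P$ maximizing the various $\lambda G$ are disjoint. A sufficiently small perturbation of $G$ and of the vectors $\lambda$ can only shrink these sets. We choose it so that no $\lambda G$ vanishes on a nonzero integer vector.

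We obtain a set $V\subseteq P\cap\mathbb Z^n$, with one point for each vertex of the original shadow, and a space $\mathcal C$ of row vectors, of dimension at most $k$, with the following property.

> Each $p\in V$ is the unique maximizer over $P\cap\mathbb Z^n$ of some $c_p\in\mathcal C$, and $c_pz\ne0$ for all nonzero $z\in\mathbb Z^n$.

We fix these objectives $c_p$. Our task is to bound $|V|$.

Say that $S\subseteq V$ has *spread at most* $\Lambda$ if

$$x_i(p)\le2^\Lambda x_i(q)\qquad(p,q\in S;\ i=1,\dots,n+1).$$

Let $N(\Lambda)$ be the largest size of such a set. The first estimate is the reflection argument of reference 11.

**LEMMA 2.** $N(\Lambda)\le(\Lambda+1)^{n+1}$.

*Proof.* Label $p\in S$ by the $n+1$ integers $\lfloor\log(x_i(p)/\min_Sx_i)\rfloor$. If distinct points $p,q$ had the same label, then $x_i(q)\le2x_i(p)$ for all $i$, so $2p-q$ would be a feasible integer point. Then $p$ would be the midpoint of two other feasible integer points, and could not be a unique maximizer. ∎

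The next lemma says that an affine function, whatever its coefficients, has few orders of magnitude on a small set of integer points. By the *width* of a function on a set we mean its maximum minus its minimum there.

**LEMMA 3.** *Let $Y\subseteq\mathbb Z^d$, $d\le n$, and let each coordinate have width at most $E\ge1$ on $Y$. Let $f$ be affine and nonnegative on $Y$. Then $Y$ can be split into at most $n+1$ classes such that $f(y)\le(n+1)!\,E^nf(y')$ whenever $y$ and $y'$ are in the same class.*

*Proof.* List $Y$ in order of nondecreasing $f$. Begin a new class at each point that is outside the affine hull of its predecessors, and call these points $y_0,y_1,\dots$. There are at most $d+1$ of them.

A point $y$ in the class of $y_j$ is an affine combination of $y_0,\dots,y_j$. Choose $j$ coordinates in which these points remain affinely independent. By Cramer's rule, each coefficient of the combination is a quotient of two $j\times j$ integer determinants whose entries are at most $E$ in absolute value. Each coefficient is thus at most $j!E^j$ in absolute value, and

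$$f(y_j)\le f(y)\le(j+1)!\,E^jf(y_j).\qquad∎$$

Applying Lemma 3 to each of $x_1,\dots,x_{n+1}$, with $E=2U$, gives

$$|V|\le C\,N(C\log U).\tag{3}$$

We shall show, roughly, that dividing the spread by a large number $B$ requires little more than $B^{k-1}$ classes. Sorting the rows one at a time, as in Lemma 2, would require about $B^{n+1}$.

## CAPS AND THEIR CHAINS OF SUBSPACES

In this section and the next, fix a set $S\subseteq V$ of spread at most $\Lambda$, where $\Lambda\ge1$. Multiply the rows by positive numbers so that $1\le x_i\le2^\Lambda$ on $S$, and adjoin the $n+1$ rows $2^\Lambda+1-x_i$. We now have $M=2n+2$ rows, still written $x_i(t)=a_{i0}-a_it$. They define a polytope $R\subseteq P$, and

$$1\le x_i\le2^\Lambda\ \text{ on }S,\qquad 0\le x_i\le2^{\Lambda+1}\ \text{ on }R.\qquad(i=1,\dots,M)\tag{4}$$

Let $p\in S$, and let $W\neq0$ be a rational subspace of $\mathbb R^n$. Consider the linear program of maximizing $c_p$ over $R\cap(p+W)$, and choose an optimal basis for it. This is a set $I$ of $\dim W$ rows with three properties:

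(i) The $a_i$, $i\in I$, are linearly independent on $W$.

(ii) The point $v\in p+W$ at which $x_i=0$ for all $i\in I$ belongs to $R$.

(iii) On $W$, the objective $c_p$ is a nonnegative combination of the $a_i$, $i\in I$.

The multipliers in (iii) are not all zero, since $c_p$ does not vanish on $W$. Divide them by the largest, call the results $y_i$, and put

$$g_p=\sum_{i\in I}y_ix_i.$$

For $t\in p+W$, the value $g_p(t)$ is a fixed positive multiple of $c_pv-c_pt$. We define the *cap*

$$K(p,W)=\{t\in R\cap(p+W):\ c_pt\ge c_pp\}=\{t\in R\cap(p+W):\ g_p(t)\le g_p(p)\}.$$

Let $w_i(p,W)$ be the maximum of $x_i$ on the cap. By (4), $1\le w_i\le2^{\Lambda+1}$. These $M$ numbers determine the widths of the cap to within a constant factor, as we now show. Put

$$D(p,W)=\{z\in W:\ |a_iz|\le w_i(p,W)\text{ for all }i\}.$$

**LEMMA 4.** *With $K=K(p,W)$ and $D=D(p,W)$, we have $M^{-1}D\subseteq K-K\subseteq D$.*

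*Proof.* The second inclusion holds because $0\le x_i\le w_i$ on $K$. For the first, put $\delta=g_p(p)$, and let $u_i\in K$ attain $w_i$. Then $y_iw_i\le g_p(u_i)\le\delta$ for $i\in I$. The point

$$u=\tfrac12v+\tfrac1{2M}\sum_{i=1}^Mu_i$$

satisfies $x_i(u)\ge w_i/(2M)$ for all $i$, and $g_p(u)\le\delta/2$. If $z\in D$, both points $u\pm z/(2M)$ therefore lie in $R\cap(p+W)$. At both of them $g_p\le\delta/2+n\delta/(2M)\le\delta$. Hence both lie in $K$, and their difference is $z/M$. ∎

We use Khinchine's flatness theorem (*see* reference 14). There is a number $\omega$, depending only on $n$, such that a convex body in $\mathbb R^d$, $d\le n$, with no integer point in its interior gives width at most $\omega$ to some nonzero integer linear form.

The only integer point of $K(p,W)$ is $p$, which is on its relative boundary. Also, every integer-valued linear form on the lattice $W\cap\mathbb Z^n$ extends to one on $\mathbb Z^n$. So some integer row vector, not vanishing on $W$, has width at most $\omega$ on the cap.

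Call a number $h$ a *threshold* if $2^h\ge\max(\omega,M)$. The *chain of $p$ at threshold $h$* is the following sequence of subspaces.

1. Let $W_0=\mathbb R^n$.
2. If $W_j=0$, stop. Otherwise let $W_{j+1}$ be the common kernel of all integer row vectors whose width on $K(p,W_j)$ is at most $2^h$.

Each $W_j$ is rational. Integer vectors that vanish on $W_j$ have width zero on $K(p,W_j)$, so $W_{j+1}\subseteq W_j$. By flatness the inclusion is proper. The chain thus reaches 0 in at most $n$ steps.

At a single threshold there may be many different chains. The next two lemmas show that every point has a chain that persists over a range of thresholds, and that persistent chains are few.

**LEMMA 5.** *Let $\nu=2^{n-1}$, and let $h_0>h_1>\dots>h_\nu$ be thresholds. For each $p\in S$ there is an $l\in\{1,\dots,\nu\}$ such that $p$ has the same chain at $h_{l-1}$ and at $h_l$.*

*Proof.* Suppose the chains of $p$ at two thresholds differ. At the first place where they differ, both subspaces are obtained from the same cap. The one belonging to the smaller threshold therefore properly contains the other. Thus, whenever lowering the threshold changes the chain, the sequence $(\dim W_0,\dim W_1,\dots)$ increases lexicographically. There are only $2^{n-1}$ strictly decreasing integer sequences from $n$ to 0, so fewer than $\nu$ changes can occur. ∎

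**LEMMA 6.** *Let $h'=\Lambda/B'$ and $h=\Lambda/B$ be thresholds, where $B'$ and $B\ge4B'$ are positive integers. Among the points of $S$ that have the same chain at $h'$ as at $h$, at most $(5B')^{Mn}$ different chains occur.*

*Proof.* Let $p$ and $q$ be two such points whose chains share the subspace $W_j=W\ne0$. Suppose that the $M$ integers

$$\lfloor 2\log w_i(\,\cdot\,,W)/h'\rfloor\tag{5}$$

are the same for $p$ and $q$. Lemma 4 gives

$$K(q,W)-K(q,W)\ \subseteq\ 2^{h'/2}D(p,W)\ \subseteq\ M2^{h'/2}\bigl(K(p,W)-K(p,W)\bigr).$$

A vector of width at most $2^h$ on $K(p,W)$ thus has width at most $M2^{h'/2+h}\le2^{h'}$ on $K(q,W)$. Reading the chain of $p$ at $h$ and that of $q$ at $h'$, we see that the next subspace for $q$ is contained in the next subspace for $p$. By symmetry the two are equal.

So $W_{j+1}$ is determined by $W_j$ and the integers (5). Each of these lies between 0 and $2(\Lambda+1)/h'\le4B'$. There are therefore at most $(5B')^M$ possibilities at each of at most $n$ steps. ∎

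It is essential that this bound involves only the smaller number $B'$.

## SORTING BY MULTIPLIERS

Fix a threshold $h=\Lambda/B$, with $B$ a positive integer, and put $H=2^h$. Each nonzero subspace in the chain of $p$ at $h$ has its basis $I$ and its multipliers $y_i\in[0,1]$. Let $\hat y_i$ be the least member of $\{1,H^{-1},\dots,H^{-B}\}$ that is at least $y_i$. Then

$$y_i\le\hat y_i\le Hy_i+2^{-\Lambda}.\tag{6}$$

The *type* of $p$ consists of its chain at $h$, together with the bases and rounded multipliers for all the nonzero subspaces of the chain. The dimension $k$ enters the proof only in counting types.

**LEMMA 7.** *At most $CB^{k-1}$ types share a given chain.*

*Proof.* There are at most $2^{Mn}$ choices for the bases. Fix one. The multipliers in (iii), before division by the largest, are then linear functions $\beta_i(c_p)$ of $c_p\in\mathcal C$. The rounded multipliers are determined by the signs of the forms $\beta_i-H^{-e}\beta_{i'}$, where $i,i'$ belong to the same basis and $e=0,\dots,B$.

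For the entire chain there are at most $T=n^3(B+1)$ such forms. On a space of dimension at most $k\le n$, a family of $T$ linear forms has at most $CT^{k-1}$ sign patterns, these being the faces of a central arrangement of hyperplanes. ∎

We now show that the type of a point nearly determines the orders of magnitude of its rows.

**LEMMA 8.** *The points of $S$ of any one type can be split into at most $C$ classes, each of spread at most $Ch$.*

*Proof.* Let $E\ge1$. Call a set $Y$ *$E$-narrow over $W$* if the space of linear forms vanishing on $W$ has a basis of integer vectors $\pi_1,\dots,\pi_d$, each of width at most $E$ on $Y$. Every set is 1-narrow over $W_0=\mathbb R^n$. We descend the common chain by means of the following claim.

> If a set $Y$ of points of the given type is $E$-narrow over $W_j\ne0$, then it splits into at most $(n+1)^M$ classes, each $CH^2E^n$-narrow over $W_{j+1}$.

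Write $W=W_j$, and let $I$ be its common basis. For any $t$, let $v(t)$ be the point of $t+W$ at which $x_i=0$ for all $i\in I$. The map $v$ is affine and constant along $W$, so it is an affine function of $\pi_1t,\dots,\pi_dt$. By (ii), $v(q)\in R$ for $q\in Y$.

Apply Lemma 3, in the coordinates $\pi_1,\dots,\pi_d$, to each of the $M$ functions $x_i(v(\cdot))$. This splits $Y$ into at most $(n+1)^M$ classes. In each class $Z$,

$$x_i(v(q))\le\rho\,x_i(v(p))\qquad(p,q\in Z;\ i=1,\dots,M),\tag{7}$$

where $\rho=(n+1)!\,E^n$.

The function $\hat g=\sum_{i\in I}\hat y_ix_i$ is the same for all points of the type. Choose $p\in Z$ at which it is largest. Some multiplier of $p$ equals 1, so $g_p(p)\ge1$ by (4). From (4) and (6), for every $q\in Z$,

$$g_p(q)\le\hat g(q)\le\hat g(p)\le Hg_p(p)+n\le(H+n)\,g_p(p).\tag{8}$$

Put $\theta=1/(\rho+H+n)$. For $q\in Z$ define

$$q^*=v(p)+\theta\,(q-v(q)),$$

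which is a point of $p+W$. By (7),

$$x_i(q^*)=x_i(v(p))-\theta x_i(v(q))+\theta x_i(q)\ge0\qquad(i=1,\dots,M).$$

Since $g_p$ vanishes at both $v(p)$ and $v(q)$, inequality (8) gives $g_p(q^*)=\theta g_p(q)\le g_p(p)$. Hence all the points $q^*$ lie in the one cap $K(p,W)$.

Let $\pi$ be any integer vector of width at most $H$ on this cap. Then $\pi(q-v(q))$ has width at most $H/\theta$ on $Z$. Write $\pi v(t)=\kappa_0+\sum_{e=1}^d\kappa_e\pi_et$, and form the integer vector $\pi'=\pi-\sum_{e=1}^d\lfloor\kappa_e\rfloor\pi_e$. We have

$$\pi'q=\pi(q-v(q))+\kappa_0+\sum_{e=1}^d(\kappa_e-\lfloor\kappa_e\rfloor)\,\pi_eq.$$

So $\pi'$ has width at most $H/\theta+nE\le CH^2E^n$ on $Z$.

By the definition of the chain of $p$, the vectors $\pi$ span the forms vanishing on $W_{j+1}$. The vectors $\pi'$, together with $\pi_1,\dots,\pi_d$, span the same space. Selecting a basis from among them proves the claim.

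Apply the claim at most $n$ times. Since $H\ge2$, constant factors can be absorbed into powers of $H$. We obtain at most $C$ classes, each $H^C$-narrow over the zero subspace. For each such class, $x_1,\dots,x_{n+1}$ are affine functions of $n$ integer coordinates of width at most $H^C$. Applying Lemma 3 to each of these rows leaves at most $C$ classes in all, each of spread at most $Ch$. ∎

## COMPLETION OF THE COUNT

*Proof of Theorem 1.* Let $B_0=1,B_1,\dots,B_\nu$ be integers with $B_l\ge4B_{l-1}$, to be chosen below, and put $\Lambda_0=B_\nu\log\max(\omega,M)$. For $\Lambda\ge\Lambda_0$, all the numbers $h_l=\Lambda/B_l$ are thresholds.

Let $S$ have spread at most $\Lambda$, and assign to each of its points an index $l$ by Lemma 5. By Lemma 6, the points of index $l$ have at most $(5B_{l-1})^{Mn}$ chains at $h_l$. Lemmas 7 and 8, applied at $h_l$, then give

$$N(\Lambda)\le\sum_{l=1}^{\nu}C_0\,B_{l-1}^{Mn}\,B_l^{k-1}\,N(C_0\Lambda/B_l).\qquad(\Lambda\ge\Lambda_0)\tag{9}$$

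The constant $C_0\ge1$ depends only on $n$, and in particular not on the $B_l$. We may therefore choose $B_1,\dots,B_\nu$ in turn, depending only on $n$ and $\varepsilon$, so that

$$B_l\ge\max(4B_{l-1},2C_0),\qquad B_l^{\varepsilon}\ge\nu\,C_0^{\,n+1}B_{l-1}^{Mn}.$$

Put $\gamma=k-1+\varepsilon\le n$ and $C_1=(\Lambda_0+1)^{n+1}$. We claim that $N(\Lambda)\le C_1\Lambda^\gamma$ for all $\Lambda\ge1$.

For $\Lambda\le\Lambda_0$ this follows from Lemma 2. For larger $\Lambda$, each argument $C_0\Lambda/B_l$ in (9) lies between 1 and $\Lambda/2$. Induction on $\lfloor\log\Lambda\rfloor$ therefore gives

$$N(\Lambda)\le C_1\Lambda^\gamma\sum_{l=1}^\nu C_0^{1+\gamma}B_{l-1}^{Mn}B_l^{-\varepsilon}\le C_1\Lambda^\gamma.$$

By (3), $|V|\le C(n,\varepsilon)(\log U)^\gamma$. Summing over the simplices of the first reduction yields (1). ∎

## FURTHER CONSEQUENCES

For integer data, the bound on the variables can be replaced by a bound on the constraint matrix. The right-hand sides then play no part.

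**THEOREM 3.** *Let the constraint data be integers, and let the matrix with rows $a_1,\dots,a_m$ have rank $n$ and entries of absolute value at most $\alpha$, where $\alpha\ge2$. For every $\varepsilon>0$, each $k$-shadow of $P_I$ has at most $C(n,\varepsilon)\,m^n(\log\alpha)^{k-1+\varepsilon}$ vertices, whether or not $P$ is bounded.*

*Proof.* Every subdeterminant of the matrix is at most $\Delta=n!\,\alpha^n$ in absolute value. The proximity theorem of reference 6 states that, when the linear and integer programs both have optima, each linear optimum is within $n\Delta$ in every coordinate of some integer optimum. Apply this to an objective that exposes a given vertex of $P_I$. That vertex is then within $n\Delta$ of one of the at most $Cm^{\lfloor n/2\rfloor}$ vertices of $P$.

Near each vertex of $P$ take a cube with integer center and half-side $n\Delta+1$ that contains this neighborhood. Every vertex of the shadow is the image of a vertex of $P_I$. It is therefore a vertex of the shadow belonging to the intersection of $P$ with one of the cubes. Translate each intersection to the origin and apply Theorem 1. ∎

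By Lemma 1, the bound in Theorem 2 may accordingly be replaced by $C(n,\varepsilon)m^n(\log\alpha)^{1+\varepsilon}$.

Theorem 1 also applies to bounded mixed problems with $n$ integer and $d$ continuous variables, at the cost of a factor $\binom md$. At a vertex of the mixed-integer hull, some $d$ tight rows express the continuous variables as affine functions of the integer ones. Each choice of rows leaves a pure integer problem, whose real coefficients the theorem allows.

The next result shows that a short improving path exists from every vertex of the hull.

**THEOREM 4.** *Under the hypotheses of Theorem 1, let $u$ be a vertex of $P_I$ and $c$ any objective. There is a path along edges of $P_I$ from $u$ to an optimal vertex, with $c$ strictly increasing, that has at most $C(n,\varepsilon)\,m^{\lfloor n/2\rfloor}(\log U)^{1+\varepsilon}$ edges.*

*Proof.* We use the parametric path of reference 9. Choose a generic $c'$ that is maximized only at $u$. The ray $c'+\mu c$, $\mu\ge0$, misses the normal cones of all faces of dimension two or more, and crosses those of edges transversally. Its successive unique maximizers are therefore adjacent vertices with increasing values of $c$, and the last is optimal for $c$. They map to distinct vertices of the 2-shadow defined by $c'$ and $c$. ∎

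Finally, the shadow can be computed without enumerating the hull.

**THEOREM 5.** *Let $P$ be bounded, and let $P$ and $G$ have integer data of total encoding length $L$. The vertices of $G(P_I)$, each with a feasible integer preimage, can be listed in time $C(n,m,k)\,L^{e(k)}$, where the exponent $e(k)$ depends only on $k$. A convex function of $Gt$ can then be maximized over $P\cap\mathbb Z^n$ by evaluating it at these vertices.*

*Proof.* By Theorem 3 with $\varepsilon=1$, the number $Q$ of vertices is at most $C(n,m)L^k$. An integer program in $n$ variables can be solved in time $C$ times a polynomial of fixed degree in its encoding length [12]. Given $\lambda$, we can find a vertex of the shadow maximizing $\lambda$ by solving $k+1$ such programs: first maximize $\lambda Gt$, and then break ties by the coordinates of $Gt$ in turn.

If the problem is feasible, start with one vertex. Describe the convex hull of the vertices found so far by at most $C(k)Q^k$ inequalities, writing each equation as a pair. These can be found by enumerating subsets of at most $k$ vertices, and each has encoding length $C(n,k)L$. Maximize the left side of each over the shadow. If none is violated the list is complete; otherwise we obtain a new vertex. There are at most $Q$ rounds. The last assertion holds because a convex function on a polytope attains its maximum at a vertex. ∎

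## A NUMERICAL EXAMPLE

A Fibonacci construction of the kind introduced by RUBIN [18] shows that the exponent in Theorem 2 cannot be less than 1. Consider the problem of maximizing $x_0=t_2$ in nonnegative integers subject to

$$13t_2\le21t_1,\qquad t_1\le21,$$

with reference equation $x_r=54-t_1-t_2$. The SPA passes through the following solutions.

| $(t_1,t_2)$ | $x_0$ | $x_r$ | Gain in $x_0$ per unit of $x_r$ spent at the next transition |
|:--:|:--:|:--:|:--:|
| (0, 0) | 0 | 54 | 21/34 |
| (13, 21) | 21 | 20 | 8/13 |
| (18, 29) | 29 | 7 | 3/5 |
| (20, 32) | 32 | 2 | 1/2 |
| (21, 33) | 33 | 0 | (optimal) |

The ratios decrease, so the points $(x_r,x_0)$ are in convex position, in agreement with Lemma 1.

To verify the table and extend it, let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and take the constraints

$$F_{2d-1}t_2\le F_{2d}t_1,\qquad t_1\le F_{2d}.$$

The table is the case $d=4$. Put $z_j=(F_{2j-1},F_{2j})$, $p_{d+1}=0$, and $p_j=p_{j+1}+z_j$ for $j=d,\dots,1$. Since $\det(z_j,z_{j+1})=1$, the slopes of the $z_j$ increase with $j$. The first coordinate of $p_{j+1}$ is $F_{2d}-F_{2j}$, where $F_0=0$. Hence all the $p_j$ are feasible.

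We show by descending induction that no feasible integer point lies above the line through $p_{j+1}$ and $p_j$. For $j=d$ this is the first constraint. For $j<d$, write such a point as $p_{j+1}+az_{j+1}+bz_j$ with $a,b$ integers. Being above the line means $a\ge1$, and the induction hypothesis gives $b\ge0$. The first coordinate is then at least $F_{2d}-F_{2j}+F_{2j+1}>F_{2d}$, a contradiction. Thus $p_{d+1},\dots,p_1$ are consecutive vertices of the hull, and $p_1$ is optimal.

A transition of the SPA moves along an extreme ray of a cone containing the hull, from its apex to the apex of the next such cone. It therefore traverses an edge of the hull. Here the only improving edge at $p_{j+1}$ leads to $p_j$, so every convergent run from the origin makes exactly $d$ transitions. The variables are bounded by $U=F_{2d+1}\le3^d$, and hence $d\ge\log U/\log3$.
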